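# Critical delivery rates for the distribution optimisation phase of Dec-MCTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robots running Dec-MCTS coordinate by broadcasting distributions over plans, and a robot that misses a message reuses the last one it received. We study how much loss this rule tolerates in the distribution optimisation phase, with fixed plan sets, fixed temperature, exact expectations and lockstep iterations. Our main result is an exponential lower bound. We construct a coverage problem for $R$ robots, with two plans and a bounded number of neighbours each, whose regularised objective is strictly concave. If links fail independently, and the delivery probability is fixed below a small multiple of the step size, the team fails to settle for $e^{\Omega(R)}$ iterations with high probability. This threshold is nearly sharp. For every objective with bounded local utilities and at most $D$ neighbours per robot, a step $\eta=O(D^{-1/2})$ converges once the delivery probability exceeds a multiple of $\eta\log D$. Correlation between links changes the answer in both directions. Team-wide outages raise the threshold to $\Theta(\eta\sqrt D)$ for large $D$. If each lost broadcast is lost for all its receivers, independently across senders, a small fixed step converges at every positive delivery rate.

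**Keywords**

Dec-MCTS, probability collectives, message loss, lower bounds, asynchronous optimisation

## 1 Introduction

A decentralised planner must keep working when its network does not. Dec-MCTS (Best et al. 2019) was designed with this requirement in mind. Each robot selects promising plans by tree search, optimises a distribution over them, and broadcasts that distribution. Nothing is acknowledged or resent, so each robot optimises against the latest copies that have reached it.

Best et al. report that this rule is very robust. In their team orienteering experiments, messages were dropped at random for each receiver. Losing half of them had no significant effect, and communication still helped at 97% loss. Their Proposition 1 argues that the distribution optimisation converges, but it does not model the channel. We ask how far such a guarantee can be extended to a lossy channel.

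One might expect a link that delivers a fraction $s$ of its messages to cost a factor polynomial in $1/s$. We show that the cost can be exponential in the team size, with $s$ fixed. Different robots hold copies of different ages, so they disagree about the team's plan. The disagreement acts as noise and moves their distributions, and the movement creates new disagreement. Below a critical delivery rate this loop sustains itself, even when there is only one stationary point.

### 1.1 Contributions

We analyse the distribution optimisation phase in the model of Sec. 3. Local utilities have range at most one, $\beta\le1$ is the temperature, $\eta$ is the step size in utility units, and each robot interacts with at most $D$ others. The three channels below are identical on any single link. Here and throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

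| Channel | Converges on every objective if | Fails for some objective and temperature if |
|---|---|---|
| Independent links | $s\ge C\eta\ln D$ and $\eta\le c/\sqrt D$ | $s\le c\eta$ and $\eta\le 1/100$, for $e^{cR}$ iterations ($D\ge C$, $R$ large) |
| Common outages | $s\ge C\eta\sqrt D$ | $s\le c\eta\sqrt D$ and $\eta\le1/4$, forever ($D\ge C$) |
| Sender losses | $\eta\le c\min(\beta,1/D)$, for any $s>0$ | Never, at such step sizes |

The two lower bounds are Theorems 1 and 2, and the guarantees are Theorem 3. The first threshold is determined up to a factor $O(\log D)$ and the second up to a constant.

Section 2 reviews related work and Sec. 3 defines the model. Section 4 constructs the hard instances. Section 5 gives the analysis, with the lemmas proved in the Appendix. Section 6 concludes.

## 2 Related work

### 2.1 Dec-MCTS and product distributions

The update we study comes from probability collectives (Wolpert and Bieniawski 2004). It is a natural gradient step on an entropy-regularised objective. Cen et al. (2022) prove convergence rates for its multiplicative form in potential games, for steps of order $R^{-1/2}$ and perfect information. Theorem 3(b) retains steps of that order when only an $O(R^{-1/2}\log R)$ fraction of messages arrives. The lower bounds of Coquelin and Munos (2007) and Orseau and Munos (2024) concern tree search and need deep trees. Ours need only two plans per robot.

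### 2.2 Optimisation with outdated information

It is classical that outdated values can destabilise an iteration under a worst-case schedule (Chazan and Miranker 1969), and that small steps restore convergence under bounded delay (Bertsekas and Tsitsiklis 1989). Cheung et al. (2018) and their companion work determine how much worst-case asynchrony convex coordinate descent tolerates. Todescato et al. (2017) analyse a block Jacobi method over lossy links.

In games, Zhou et al. (2018) handle lost gradient feedback by reweighting. Muralidharan et al. (2014) and Akyol and Vasconcelos (2026) study log-linear learning over unreliable links, and Xiong and Singh (2026) design methods that communicate less often. We know of no earlier exponential lower bound for product distribution updates under independent losses, and no earlier separation of the three channels above for them.

### 2.3 Techniques

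Mitliagkas et al. (2016) observed that geometrically distributed staleness acts, on average, as momentum. Our energy estimates use this idea. The remaining difficulty is the fluctuation around that average, which is correlated with the trajectory it produces. We control this correlation by a change of measure, as in Russo and Zou (2016), together with the orthogonal decomposition of functions on product spaces (O'Donnell 2014).

## 3 Problem statement

Robot $r\in\{1,\dots,R\}$ has a finite set of plans, and the team has an objective $g(\boldsymbol a)$ defined on joint plans.

**Assumption 1.** *Changing one robot's plan changes $g$ by at most $1$.*

We use the local utility $f^r(\boldsymbol a)=g(\boldsymbol a)-\min_{a'}g(a',\boldsymbol a^{(r)})\in[0,1]$, where $\boldsymbol a^{(r)}$ lists the other robots' plans. It differs from that of Best et al. by a term that does not involve robot $r$'s plan and cancels in the update.

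Robot $j\ne r$ is a *neighbour* of $r$, written $j\sim r$, if $f^r$ depends on $a^j$. This means that a mixed second difference of $g$ is nonzero, so the relation is symmetric. Let $D\ge2$ bound the number of neighbours of each robot.

A *profile* $w=(w^1,\dots,w^R)$ is a list of distributions over plans, identified with their product. Let $u^r(w)(a)$ be the expectation of $f^r(a,\boldsymbol a^{(r)})$ under $w$. At iteration $t$, robot $r$ holds its own distribution $q^r_t$ and a copy $z^{rj}_t$ of the distribution of each other robot $j$. All of these start uniform. The update is

$$q^r_{t+1}=q^r_t(1+\eta v^r_t),\qquad v^r_t=u^r(z^r_t)-\beta\ln q^r_t-\mathbb E_{q^r_t}\big[u^r(z^r_t)-\beta\ln q^r_t\big].\tag{1}$$

This is line 5 of Algorithm 3 of Best et al., with their step parameter $\alpha=\eta\beta$, exact expectations, and all entries updated from the same iterate.

**Assumption 2.** *The plan sets, $\beta\in(0,1]$ and $\eta\in(0,1/4]$ are fixed.*

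For $t\ge1$, we set $z^{rj}_t=q^j_t$ if $B^{rj}_t=1$, and $z^{rj}_t=z^{rj}_{t-1}$ otherwise. Each $B^{rj}_t$ is Bernoulli with mean $s\in(0,1]$, and the arrays $B_t$ are i.i.d. over time. Note that $q_t$ is determined by $B_1,\dots,B_{t-1}$. We distinguish three channels.

- *Independent links:* all entries of $B_t$ are independent.
- *Common outages:* all entries of $B_t$ are equal.
- *Sender losses:* $B^{rj}_t$ depends only on $j$, independently across $j$.

The regularised objective and the *residual* are

$$\Phi(q)=\mathbb E_q[g]+\beta\sum_r\mathrm H(q^r),\qquad \rho(q)=\sum_r\operatorname{Var}_{q^r}\big(u^r(q)-\beta\ln q^r\big).$$

A positive profile is stationary for $\Phi$ exactly when $\rho(q)=0$. We say that the iteration *converges* if $\rho(q_t)\to0$.

## 4 Hard instances

### 4.1 A coverage problem

Our first instance has the objective of generalised team orienteering: each plan visits some regions, and the team earns the total weight of the visited regions. Fix the constants

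$$K=10400,\qquad\delta=(14400K^2)^{-4},\qquad\sigma=K\sqrt\delta/13,\qquad\varepsilon=\sigma^2/10.$$

Fix an even $d\ge64/\delta^2$. Then fix an integer $\ell$ that is large enough for Lemma 3 below and satisfies $4K/\sqrt\ell\le\sigma$.

For every large $n$ there is a simple $d$-regular graph on $n$ vertices whose adjacency matrix $A$ has all nontrivial eigenvalues in $[-2\sqrt d,2\sqrt d]$ (Friedman 2008). We call its vertices *sites* and place $\ell$ pairs of robots at each. The robots $i,i'$ of a pair are *twins*, and have biases $b_i=\sigma$ and $b_{i'}=-\sigma$. We take $R=2\ell n$. Other team sizes are obtained by adding idle robots, which affects only constants.

Writing $[i]$ for the site of robot $i$, define

$$\bar J_{ij}=\frac K{\sqrt{\ell d}}\big(A+2\sqrt d\,I\big)_{[i][j]}.$$

This matrix is positive semidefinite. Its rows have a common sum $\Lambda$, which is also its norm. Obtain $J$ from $\bar J$ by setting the diagonal entries and the entries between twins to zero. Twins have equal rows in $J$, and

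$$0\le J_{ij}\le 2K/\sqrt\ell,\qquad\sum_jJ_{ij}^2\le10K^2,\qquad\sum_j|\bar J_{ij}-J_{ij}|\le\sigma.\tag{2}$$

Let $\beta_0=1/(2+2\Lambda)$. Each robot has plans $+1$ and $-1$. For each pair $\{i,j\}$ and each sign, create a region of weight $2\beta_0J_{ij}$ that is visited by the plans of $i$ and $j$ with that sign. Also give robot $i$ a private region of weight $2\beta_0\sigma$, visited by the plan with the sign of $b_i$. Each plan visits weight at most one, so Assumption 1 holds, and

$$g(\boldsymbol a)=\text{const}+\beta_0\Big(\sum_ib_ia^i-\sum_{i<j}J_{ij}a^ia^j\Big).$$

Each robot has at most $D_0=2\ell(d+1)$ neighbours, whatever the value of $R$.

Use the coordinates $x_i=q^i(+1)-q^i(-1)$. At temperature $\beta_0$, the Hessian of $\Phi/\beta_0$ is at most $-J-I\preceq-I/2$. Thus $\Phi$ is strictly concave. Its unique stationary point is $x^*_i=\tanh b_i$, because the contributions of twins to $Jx^*$ cancel.

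### 4.2 A quota problem

The second instance has $R=D+1$ robots and $\beta=1/2$. Each robot either joins a task or stays out, and $n_+$ is the number that join. Let $k=\lfloor D/3\rfloor$ and $F(p)=\mathbb P(\mathrm{Bin}(D,p)\le k)$. For a parameter $\lambda\in[0,1/2]$, define

$$g_\lambda=\lambda\big(\min(n_+,k+1)-F(1/3)\,n_+\big)-(\beta\ln2)\,n_+.$$

One robot changes this by at most $\lambda+\beta\ln2<1$, so Assumption 1 holds.

## 5 Analysis

After two preliminary lemmas, we prove the lower bounds in Secs. 5.2 and 5.3. Section 5.4 shows that they are nearly tight.

### 5.1 Technical preliminaries

For a positive distribution $\pi$, a zero-sum vector $h$ and a function $u$, write

$$\|h\|_\pi^2=\sum_a\frac{h(a)^2}{\pi(a)},\qquad|u|_\pi^2=\operatorname{Var}_\pi(u),\qquad d_H(w,w')=\|\sqrt w-\sqrt{w'}\|_2.$$

The first two norms are dual. The quantity $d_H(w,w')^2$ is jointly convex and is bounded by both $\|w-w'\|_w^2$ and $\mathrm{KL}(w\|w')$. For profiles, squares are summed over robots.

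Define the smoothed profile by $y_0=q_0$ and $y_t=(1-s)y_{t-1}+sq_t$. Then

$$z^{rj}_t-y^j_t=(1-s)(z^{rj}_{t-1}-y^j_{t-1})+(B^{rj}_t-s)(q^j_t-z^{rj}_{t-1}),\tag{3}$$

and the last term is a martingale difference.

**Lemma 1.** Slow Variation. *Each update moves $\beta\ln(q^r(a)/q^r(a'))$ towards $u^r(z^r)(a)-u^r(z^r)(a')$ by a fraction of the gap that lies in $(0,1/2]$. Consequently $|\beta\ln(q^r_t(a)/q^r_t(a'))|\le1$, and $|v^r_t|\le2$ entrywise. If $\eta\le s/16$, then $q_t/2\le y_t\le2q_t$.*

The next lemma is a variant of Lemma 4.2 of Cen et al. (2022).

**Lemma 2.** Sensitivity. *For any two profiles,*
$$\|u^r(w)-u^r(w')\|_\infty^2\le\sum_{j\sim r}d_H(w^j,w'^j)^2.$$

### 5.2 Lower bound for independent links

In this subsection we run (1) on the coverage problem, with independent links, $\beta=\beta_0$, $\eta\le1/100$ and $s\le\alpha/100$.

Let $x_{i,t}$, $y_{i,t}$ and $z_{ij,t}$ be the means of $q^i_t$, $y^i_t$ and $z^{ij}_t$. All of them start at zero. Angle brackets denote averages over robots, or over twin pairs for quantities attached to pairs. The *field* of robot $i$ is the difference between its two utilities, divided by $2\beta$:

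$$h_{i,t}=b_i-\sum_jJ_{ij}z_{ij,t}=b_i-(Jy_t)_i+N_{i,t},\qquad N_{i,t}=-\sum_jJ_{ij}(z_{ij,t}-y_{j,t}).$$

By (3), $N_{i,t}=(1-s)N_{i,t-1}+m_{i,t}$. Here $m_{i,t}$ is a martingale difference with conditional variance $s(1-s)\Gamma_{i,t}$, where

$$\Gamma_{i,t}=\sum_jJ_{ij}^2(x_{j,t}-z_{ij,t-1})^2.$$

We use two commuting filters on sequences,

$$(\mathcal Sf)_t=\sum_{k=0}^ts(1-s)^{t-k}f_k,\qquad(\mathcal Tf)_t=\sum_{k=0}^{t-1}\alpha(1-\alpha)^{t-1-k}f_k.$$

Thus $y=\mathcal Sx$. We measure the recent movement of robot $j$ by the variance $V_{j,t}=(\mathcal Sx_j^2)_t-y_{j,t}^2\in[0,1]$, and set $V_t=\langle V_{j,t}\rangle$. With $U_{j,t}=(x_{j,t}-y_{j,t-1})^2+V_{j,t-1}$, direct calculation gives

$$V_{j,t}=(1-s)V_{j,t-1}+\frac s{1-s}(x_{j,t}-y_{j,t})^2=(1-s)^2V_{j,t-1}+s(1-s)U_{j,t}.\tag{4}$$

The term $Jy$ cancels between twins, which isolates the effect of the channel. For each pair, define

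$$Y_t=\big((I-\mathcal S)\mathcal T(h_i-h_{i'})\big)_t=2\sigma\mu_t+\sum_{k=1}^t\kappa_{t-k}(m_{i,k}-m_{i',k}).\tag{5}$$

Here $\mu$ and $\kappa$ are the images under $(I-\mathcal S)\mathcal T$ of the sequences $1$ and $(1-s)^t$. The sum in (5) has predictable variation

$$\Omega_t=s(1-s)\sum_{k=1}^t\kappa_{t-k}^2(\Gamma_{i,k}+\Gamma_{i',k}).$$

We have $|\mu_u|,|\kappa_u|\le1$ and $\sum_u|\kappa_u|\le2/s$. Let $\mathcal I$ be the set of integers in $[1/(20s),1/(10s)]$. On $\mathcal I$, the image of either sequence under $\mathcal T$ is at least $0.9(1-e^{-5})$, and its image under $\mathcal{ST}$ is at most $0.11$. Hence

$$|\mathcal I|\ge1/(40s),\qquad\mu_u,\kappa_u\ge3/4\quad(u\in\mathcal I).\tag{6}$$

The first lemma says that team averages of the noise are predictable for exponentially long.

**Lemma 3.** Typical Losses. *If $\ell$ is a sufficiently large constant and $R\ge C$, then with probability at least $1-e^{-cR}$ the following hold for all $1\le t\le e^{cR}$:*

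1. $\big\langle|\Gamma_{i,t}-\sum_jJ_{ij}^2U_{j,t}|\big\rangle\le\varepsilon$;
2. $\langle N_{i,t}^2\rangle\le10K^2V_t+2\varepsilon$;
3. $\langle|Y_t|\rangle\ge2\sigma\mu_t-\varepsilon$;
4. *if at least half of the pairs have $\Omega_t\ge\sigma^2$, then $\langle|Y_t|\rangle\ge\sigma/10$.*

The second says that a team cannot be nearly still while $Y$ is large.

**Lemma 4.** Response to Noise. *On the event of Lemma 3, if $T\le e^{cR}$ and $V_T\le\delta$, then $(\mathcal S\langle|Y|\rangle)_T\le3\sqrt\delta$.*

**Theorem 1.** *Consider the coverage problem with $R\ge C$ robots, temperature $\beta_0$ and independent links. Let $\eta\le1/100$ and $s\le\beta_0\eta/100$. With probability at least $1-e^{-cR}$, for every $T$ with $C/s\le T\le e^{cR}$ and every profile $w$,*

$$\frac1T\sum_{t=1}^T\|q_t-w\|_2^2\ge cR\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\rho(q_t)\ge cR.$$

**Proof.** Work on the event of Lemma 3, and let $t_0=\lceil1/(4s)\rceil$. We claim that $V_T>\delta$ whenever $t_0\le T\le e^{cR}$. Let $T$ be the first counterexample. We show that

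$$(\mathcal S\langle|Y|\rangle)_T\ge\sigma/200=4\sqrt\delta,\tag{7}$$

which contradicts Lemma 4.

First suppose that $T\le3t_0$. By (6) and part 3 of Lemma 3, $\langle|Y_t|\rangle\ge\sigma$ for $t\in\mathcal I$. Each such $t$ has weight at least $s(1-s)^{3t_0}\ge s/5$ in (7), so (7) holds.

Now suppose that $T>3t_0$, and fix $t\in(T-t_0,T]$. For $u\in\mathcal I$, the time $t-u-1$ lies in $[t_0,T)$, so $V_{t-u-1}>\delta$. Let $\bar V_j$ be the mean of $V_{j,t-u-1}$ over $u\in\mathcal I$. Let $\hat V\in[0,1]^n$ list the averages of $\bar V_j$ over each site.

The mean of $\hat V$ exceeds $\delta$. By the spectral bound, the entries of $A\hat V/d$ deviate from this mean by at most $4/d$ in mean square. So, outside a fraction $16/(d\delta^2)\le1/4$ of the sites,

$$\sum_jJ_{ij}^2\bar V_j\ge2K^2(A\hat V/d)_{[i]}\ge K^2\delta.$$

Now use $U_{j,k}\ge V_{j,k-1}$, part 1 of Lemma 3 and Markov's inequality. After discarding a further fraction $2\varepsilon/(K^2\delta)\le1/4$ of the robots, the mean of $\Gamma_{i,t-u}$ over $u\in\mathcal I$ is at least $K^2\delta/2$. At least half of the pairs contain such a robot. By (6), these pairs have $\Omega_t\ge K^2\delta/160\ge\sigma^2$.

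Part 4 of Lemma 3 gives $\langle|Y_t|\rangle\ge\sigma/10$. The times $t\in(T-t_0,T]$ have total weight $1-(1-s)^{t_0}\ge1/5$. This proves (7), and hence the claim.

A variance is at most the mean squared distance from any point. For any $x^\circ\in[-1,1]^R$, therefore,

$$V_t\le(1-s)^t+\sum_{k=1}^ts(1-s)^{t-k}\langle(x_k-x^\circ)^2\rangle.$$

Summing over $t$ gives $\delta(T-t_0)\le1/s+\sum_{k=1}^T\langle(x_k-x^\circ)^2\rangle$. For $T\ge4/(\delta s)$ the last sum is at least $\delta T/2$, which is the first assertion.

Finally, $\rho=\sum_i(1-x_i^2)(\partial\Phi/\partial x_i)^2$. Lemma 1 bounds $1-x_i^2$ below by a constant, and the Hessian bound gives $\|\nabla\Phi\|_2\ge\beta_0\|x-x^*\|_2/2$. Taking $x^\circ=x^*$ proves the second assertion. □

### 5.3 Lower bound for common outages

When all links fail together, the robots make the same error at the same time. This destabilises the iteration at a delivery rate that is larger by a factor of order $\sqrt D$.

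**Theorem 2.** *Let $D\ge C$, $\beta=1/2$, $\eta\le1/4$ and $s\le\min(1,c\eta\sqrt D)$. For some $\lambda\in[1/4,1/2]$, the following holds almost surely on the quota problem with common outages: $q_t$ has no limit, and $\rho(q_t)\not\to0$.*

**Proof.** By symmetry, all robots join with the same probability $p_t$ and hold the same copy $z_t$. The update is

$$p_{t+1}=p_t+\eta p_t(1-p_t)\Big[\lambda\big(F(z_t)-F(\tfrac13)\big)-\beta\ln\frac{2p_t}{1-p_t}\Big].$$

By Lemma 1, $p_t$ stays in a compact subset of $(0,1)$. When $z_t=p_t$, the bracket vanishes only at $1/3$. It therefore suffices to show that $p_t\not\to1/3$.

The gaps $\tau$ between deliveries are i.i.d. geometric with mean $1/s$. Let $\Psi_\tau(z)$ be the result of $\tau$ updates from $p=z$ with the copy held at $z$. Linearising gives

$$m_\tau:=\Psi_\tau'(\tfrac13)=(1-\alpha)^\tau-\lambda L\big(1-(1-\alpha)^\tau\big),\qquad L=\tfrac49|F'(\tfrac13)|.$$

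We have $|F'(1/3)|=D\,\mathbb P(\mathrm{Bin}(D-1,1/3)=k)$. Since $k$ is a mode of this distribution, Chebyshev's inequality gives $L\ge\sqrt D/9$.

For real $a$ and $b>0$, the mean of $\ln|a-\lambda b|$ over $\lambda\in[1/4,1/2]$ is at least $\ln(b/8)-1$. Also,

$$1-(1-\alpha)^\tau\ge\tfrac12\min(1,\alpha/s)\min(1,s\tau),$$

and $\mathbb E\ln\min(1,s\tau)\ge-1$ because $\mathbb P(s\tau\le x)\le x$. Hence the mean over $\lambda$ of $\mathbb E\ln|m_\tau|$ is at least $\ln(L\min(1,\alpha/s)/16)-2$. This is positive under our hypotheses. So $\mathbb E\ln|m_\tau|>0$ for a set of $\lambda$ of positive measure.

For each finite delivery pattern, $p_t$ is analytic in $\lambda$ on a neighbourhood of $[0,1/2]$. At $\lambda=0$ it differs from $1/3$, by Lemma 1. Thus only countably many $\lambda$ allow any trajectory to hit $1/3$ exactly. Choose $\lambda$ in the set above and outside these values.

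Since $m_\tau\to-\lambda L$, we can choose $\tau_0$ with $m_{\tau_0}<0$ and $\gamma:=\mathbb E\ln|m_{\min(\tau,\tau_0)}|>0$. For $z$ in a small enough neighbourhood of $1/3$ and all $\tau$,

$$|\Psi_\tau(z)-\tfrac13|\ge e^{-\gamma/2}\,|m_{\min(\tau,\tau_0)}|\,|z-\tfrac13|.$$

For $\tau\le\tau_0$ this follows from differentiability. For larger $\tau$ it holds because $\Psi_\tau(z)$ is monotone in $\tau$, by Lemma 1, and has crossed $1/3$ by time $\tau_0$.

If the delivered values eventually stayed in this neighbourhood, the strong law of large numbers would send the logarithm of their distance from $1/3$ to $+\infty$. That is impossible. □

### 5.4 Matching convergence guarantees

We return to general objectives. Define

$$\Delta_t=y_t-y_{t-1}\quad(\Delta_0=0),\qquad P_t=\|\Delta_t\|_{q_t}^2,\qquad\xi^r_t=u^r(z^r_t)-u^r(y_t).$$

Note that $q_t-y_t=(1-s)\Delta_t/s$, so $d_H(q_t,y_t)^2\le P_t/s^2$.

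The smoothed profile behaves like a momentum method with gradient error $\xi_t$. The next two lemmas bound its movement by this error, and the error by its movement.

**Lemma 5.** Energy Estimate. *If $\eta\le c\min(s,D^{-1/2})$, then for every delivery pattern and every $T$,*

$$\frac1{8\eta}\sum_{t\le T}P_t+\frac{s\eta}2\sum_{t<T}|v_t|_{q_t}^2\le R+C\eta\sum_{t<T}|\xi_t|_{q_t}^2.$$

**Lemma 6.** Error of the Copies. *Let $M=\sqrt D$ for an arbitrary channel, or $M=\ln D$ for independent links. If $\eta M\le cs$, then*

$$\sum_{t<T}\mathbb E|\xi_t|_{q_t}^2\le C\frac{M^2}{s^2}\sum_{t<T}\mathbb EP_t.$$

Under sender losses, all robots share one profile of copies $z_t$, and a different estimate applies.

**Lemma 7.** Shared Copies. *Under sender losses, if $\eta\le c\min(\beta,1/D)$, then*

$$\sum_{t\ge0}\mathbb E\Big[\frac{s^2}{2\eta}\mathrm{KL}(z_t\|q_t)+\frac{s\eta}{10}|v_t|_{q_t}^2\Big]\le R.$$

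**Theorem 3.** *Let Assumptions 1 and 2 hold, together with one of the following:*

- *(a) the channel has arbitrary correlation within each iteration, and $\eta\sqrt D\le cs$;*
- *(b) the links are independent, $\eta\sqrt D\le c$ and $\eta\ln D\le cs$;*
- *(c) the channel has sender losses, and $\eta\le c\min(\beta,1/D)$.*

*Then $\rho(q_t)\to0$ almost surely, and*

$$\sum_{t\ge0}\mathbb E\rho(q_t)\le CR\Big(\frac1{\eta s}+\frac{\eta D}{s^2}\Big).\tag{8}$$

**Proof.** In cases (a) and (b), take expectations in Lemma 5 and apply Lemma 6. For small $c$ we have $C\eta M^2/s^2\le1/(16\eta)$, so the error term is absorbed by the left side. This gives

$$\sum_t\mathbb EP_t\le16\eta R,\qquad\sum_t\mathbb E|v_t|_{q_t}^2\le\frac{2R}{s\eta}.$$

By Lemma 2, $\rho(q_t)\le3|v_t|_{q_t}^2+3|\xi_t|_{q_t}^2+3DP_t/s^2$. Since $M^2\le D$, another use of Lemma 6 gives (8).

In case (c), Lemma 2 gives $\rho(q_t)\le2|v_t|_{q_t}^2+2D\,\mathrm{KL}(z_t\|q_t)$, and (8) follows from Lemma 7. In each case $\sum_t\rho(q_t)$ is almost surely finite. □

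### 5.5 Implications for Dec-MCTS

**Remark 1.** Fix a small constant $\eta$ and a constant $s$, and let $R$ grow in the coverage problem. With independent links, the expected total residual is $O(R)$ if $s\ge C\eta$, and at least $e^{cR}$ if $s\le c\eta$. With sender losses it is $O(R)$ in both regimes, although the age of each copy has the same distribution. The exponential cost therefore comes from disagreement between receivers. △

**Remark 2.** Taking $s=1$ in Theorem 2 shows that $D^{-1/2}$ is the largest order of step that is safe for all objectives on a perfect channel. By Theorem 3(b), such a step remains safe down to $s=O(D^{-1/2}\log D)$ on independent links. Under common outages it can already fail at a constant delivery rate. Experiments with independently dropped messages can thus overstate robustness to shared interference. △

**Remark 3.** The constants in Theorem 1 are very large and have not been optimised. The theorem limits worst-case guarantees and does not predict the behaviour of a small team. It concerns failure to settle, and we do not claim a large loss of coverage. △

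## 6 Conclusion and future work

The distribution optimisation phase of Dec-MCTS has a critical delivery rate. For independent links and small enough steps, this rate is proportional to the step size, up to a logarithm of the number of neighbours. Below it, a large team can take exponentially long to settle on a coverage problem with a unique stationary point. Common outages raise the rate, and sender losses remove it for small steps.

We do not know whether the factor $\ln D$ in Theorem 3(b) is necessary. It would also be useful to find the smallest team that independent losses can destabilise. Finally, the full algorithm cools $\beta$ and replaces its plan sets, and we have analysed neither. Cooling at fixed $\alpha$ increases $\eta$, which suggests that the cooling schedule should depend on the channel.

## A Appendices

### A.1 Proofs

Auxiliary notation is local to each proof.

#### A.1.1 Proof of Lemma 1

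Let $\lambda=\beta\ln(q^r(a)/q^r(a'))$, which starts at zero. Suppose that $|\lambda|\le1$ for all $a,a'$. Then $v^r$ is centred and has range at most $2$, so $|v^r|\le2$. By the mean value theorem, the new value of $\lambda$ is

$$\lambda+\alpha\vartheta\big(u^r(z^r)(a)-u^r(z^r)(a')-\lambda\big)$$

for some $\vartheta\in[2/3,2]$. As $\alpha\le1/4$, the first two claims follow by induction.

In particular, $e^{-4\eta}\le q_{t+1}/q_t\le e^{4\eta}$. Now $y_t$ is the average of $q_{\max(t-k,0)}$ with weights $s(1-s)^k$, $k\ge0$. For $\eta\le s/16$ it follows that $e^{-4\eta/s}\le y_t/q_t\le s/(s-8\eta)$, which gives the last claim. □

#### A.1.2 Proof of Lemma 2

Since $f^r\in[0,1]$, the difference is at most the total variation distance between the two product distributions on the neighbours of $r$. Total variation is at most $d_H$, and $d_H^2$ is subadditive over products. □

#### A.1.3 Proof of Lemma 3

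Fix $t$, and reveal the indicators $B^{ij}_k$ one at a time, in order of $k$. Write $[M]$ for the predictable variation of a martingale $M$. We show that each part fails with probability $e^{-\Omega(R)}$, uniformly in $t$, $s$ and $\alpha$. A union bound over $t$ then proves the lemma.

*Part 1.* The difference to be bounded equals

$$\sum_jJ_{ij}^2\Big[\big(z_{ij,t-1}^2-(\mathcal Sx_j^2)_{t-1}\big)-2x_{j,t}\big(z_{ij,t-1}-y_{j,t-1}\big)\Big].$$

Fix sign vectors $\chi,\chi'\in\{\pm1\}^R$. By (3), the sum $\sum_{i,j}\chi_i\chi'_jJ_{ij}^2(z_{ij,t-1}-y_{j,t-1})$ is the final value of a martingale. By (2), its increments are at most $8K^2/\ell$ and its predictable variation is at most $160K^4R/\ell$. The same holds with $z^2-\mathcal Sx^2$ in place of $z-y$.

By Freedman's inequality (10), each sum exceeds $\varepsilon R/3$ in absolute value with probability at most $2e^{-c_1\ell R}$, where $c_1$ depends only on $K$ and $\varepsilon$. For large $\ell$, we can take a union bound over all $4^R$ sign choices. A bilinear form on a product of cubes is maximised at vertices, so the bounds also apply with $\chi'=x_t$. This proves part 1.

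*Part 2.* Let $M^i$ be the Doob martingale of $N_{i,t}$. It starts at zero, is bounded by $2\Lambda$, and has final predictable variation

$$[M^i]=s(1-s)\sum_{k\le t}(1-s)^{2(t-k)}\Gamma_{i,k}\le40K^2.$$

By part 1 at times $k\le t$, together with (2) and (4), the average of $[M^i]$ is at most $10K^2V_t+\varepsilon$.

Each revealed indicator changes only the martingale of its receiver. So $\sum_i((M^i)^2-[M^i])$ is a martingale with increments $O(1)$ and predictable variation $O(R)$. By (10), its final value is at most $\varepsilon R$, except with probability $e^{-\Omega(R)}$.

*Parts 3 and 4.* For each pair, let $M$ be the Doob martingale of $Y_t-2\sigma\mu_t$. It starts at zero, is bounded by $4\Lambda$, has increments at most $4K/\sqrt\ell\le\sigma$, and ends with $[M]=\Omega_t\le160K^2$. Applying (10) to the sum over pairs gives part 3.

Let $M'$ be $M$ stopped when $|M|$ first reaches $\sigma$, so that $|M'|\le2\sigma$. The process

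$$2(2\sigma\mu_t+M)M'-(M')^2-[M']$$

is a martingale that starts at zero. Its sum over pairs again has increments $O(1)$ and predictable variation $O(R)$. Except with probability $e^{-\Omega(R)}$, the final values therefore satisfy

$$4\sigma\langle|Y_t|\rangle\ge\big\langle(M')^2+[M']\big\rangle-\varepsilon.$$

If $\Omega_t\ge\sigma^2$, then either $M$ was stopped and $(M')^2\ge\sigma^2$, or $[M']=\Omega_t\ge\sigma^2$. When this holds for half of the pairs, the right side is at least $\sigma^2/2-\varepsilon=2\sigma^2/5$. □

#### A.1.4 Proof of Lemma 4

Let $\theta=\operatorname{artanh}x$ and $w=h-\theta$. Both $|h|$ and $|\theta|$ are at most $1/(2\beta)$, so $\alpha|w|\le\eta$. Update (1) reads $x_{t+1}=x_t+\alpha(1-x_t^2)w_t$, and hence

$$\theta_{t+1}-\theta_t=\frac12\ln\frac{1+\alpha(1-x_t)w_t}{1-\alpha(1+x_t)w_t}=\alpha(w_t+\zeta_t),\qquad|\zeta_t|\le2\alpha w_t^2.$$

Thus $\mathcal Th=x+(\theta-x)-\mathcal T\zeta$. Substituting into (5) gives

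$$\langle|Y|\rangle\le2\langle|x-y|\rangle+2(I+\mathcal S)\big(\langle|\theta-x|\rangle+\mathcal T\langle|\zeta|\rangle\big).\tag{9}$$

By (4) and the Cauchy–Schwarz inequality, $(\mathcal S\langle|x-y|\rangle)_T\le\sqrt{V_T}\le\sqrt\delta$. We bound the other terms by an energy estimate.

Write $h=\nu-\bar Jy$, where $\nu=b+N+(\bar J-J)y$. Set

$$Z_t=\langle\nu_t^2\rangle,\qquad\Theta_t=\langle\theta_tx_t\rangle,\qquad E_t=y_t^\top\bar Jy_t/R,\qquad L_t=\langle\ln\cosh\theta_t\rangle\le\Theta_t,$$

with $E_{-1}=0$. The inequality $\tanh|\theta|\ge|\theta|/(1+|\theta|)$ gives $|\theta-x|\le\theta x$ and $\alpha\theta^2\le\eta\theta x$. Also $\alpha\Lambda\le\eta$. It follows that

$$\alpha\langle w_t^2\rangle\le3\eta(Z_t+E_t+\Theta_t).$$

Since $sx_t=y_t-(1-s)y_{t-1}$ and $\bar J\succeq0$, we have $x_t^\top\bar Jy_t/R\ge(E_t-(1-s)^2E_{t-1})/(2s)$. Moreover, $\langle x_t\nu_t\rangle\le(\Theta_t+Z_t)/2$. Taylor's theorem for $\ln\cosh$ now gives

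$$\begin{aligned}\frac{L_{t+1}-L_t}\alpha&\le\langle x_tw_t\rangle+3\alpha\langle w_t^2\rangle\\&\le\frac{Z_t-\Theta_t}2-\frac{E_t-(1-s)^2E_{t-1}}{2s}+9\eta(Z_t+E_t+\Theta_t).\end{aligned}$$

Apply $\mathcal S$ to both sides. For a nonnegative sequence, $(\mathcal Sf)_t\ge(1-s)(\mathcal Sf)_{t-1}$. As $L_0=0$, the filtered left side is therefore at least $-(s/\alpha)\mathcal S\Theta$. For the same reason, the filtered fraction involving $E$ is at least $\mathcal SE/2$. Using $s/\alpha\le1/100$ and $\eta\le1/100$, we obtain $\mathcal S(\Theta+E)\le2\mathcal SZ$ at all times. Consequently $\mathcal S\langle|\theta-x|\rangle$ and $\mathcal S\langle|\zeta|\rangle$ are both at most $2\mathcal SZ$.

By (2) and part 2 of Lemma 3, $Z_t\le30K^2(V_t+\delta)$. By (4), $V_t\le\min(1,\delta(1-s)^{t-T})$ for $t\le T$. Therefore

$$Z_t\le60K^2\delta^{3/4}(1-s)^{3(t-T)/4}\qquad(t\le T).$$

Applying $\mathcal S$ multiplies a bound of this form by at most $4$, and applying $\mathcal T$ multiplies it by at most $\alpha/(\alpha-s)\le2$. Filtering (9) gives

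$$(\mathcal S\langle|Y|\rangle)_T\le2\sqrt\delta+4\big((I+\mathcal S)(I+\mathcal T)\mathcal SZ\big)_T\le2\sqrt\delta+14400K^2\delta^{3/4}=3\sqrt\delta.\qquad\square$$

#### A.1.5 Proof of Lemma 5

Integrate the gradient of $\mathbb E_y[g]$ from $y_t$ to $y_{t+1}$, and apply Lemma 2 and the Cauchy–Schwarz inequality. Together with concavity of entropy, this gives

$$\Phi(y_{t+1})-\Phi(y_t)\ge\big(u(y_t)-\beta\ln y_{t+1}\big)\cdot\Delta_{t+1}-\sqrt D\,\|\Delta_{t+1}\|_{y_t}^2.$$

Up to an additive constant for each robot, the vector in parentheses is $v_t-\xi_t+\beta\ln(q_t/y_{t+1})$. By Lemma 1, the profiles $q_t,q_{t+1},y_t,y_{t+1}$ agree entrywise up to constant factors. Hence

$$|\ln(q_t/y_{t+1})|_{q_t}\le C\big(\sqrt{P_t}/s+\sqrt{P_{t+1}}\big),\qquad|\xi_t\cdot\Delta_{t+1}|\le\frac{P_{t+1}}{16\eta}+C\eta|\xi_t|_{q_t}^2.$$

The momentum identity $\Delta_{t+1}=(1-s)\Delta_t+s\eta q_tv_t$ gives

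$$v_t\cdot\Delta_{t+1}=\frac{\|\Delta_{t+1}\|_{q_t}^2-(1-s)^2P_t}{2s\eta}+\frac{s\eta}2|v_t|_{q_t}^2.$$

Since $\|\Delta_{t+1}\|_{q_t}^2\ge(1-2\eta)P_{t+1}$ and $\eta\le s/4$, the first terms sum over $t<T$ to at least $\sum_{t\le T}P_t/(4\eta)$. In total, the coefficient of $\sum_{t\le T}P_t$ is at least

$$\frac3{16\eta}-\frac Cs-C\sqrt D\ge\frac1{8\eta}.$$

Finally, $\Phi(y_T)-\Phi(y_0)\le R$, because $g$ has range at most $R$ and $y_0$ maximises entropy. □

#### A.1.6 Proof of Lemma 6

Extend the process by $q_t=y_t=q_0$ for $t<0$, with independent fictitious deliveries at times $t\le0$. Write $P^j_t$ for the contribution of robot $j$ to $P_t$. For $l<l'$, the triangle inequality along the smoothed path gives

$$d_H(q^j_l,q^j_{l'})\le\frac{\sqrt{P^j_l}+\sqrt{P^j_{l'}}}s+\sum_{m=l+1}^{l'}\sqrt{2P^j_m}.\tag{$*$}$$

Fix a window length $k\ge0$. Let $\tilde z_t$ and $\tilde y_t$ be obtained by restarting the recursions for $z$ and $y$ from $q_{t-k}$ at time $t-k$.

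Let $\tau$ be the last delivery time on link $rj$ up to time $t$. The copies $z^{rj}_t$ and $\tilde z^{rj}_t$ differ only if $\tau<t-k$, and then they equal $q^j_\tau$ and $q^j_{t-k}$. By $(*)$, their distance is at most

$$\frac1s\sum_{l<t-k}\mathbf 1_{\{\tau=l\}}\sqrt{P^j_l}+\frac1s\mathbf 1_{\{\tau<t-k\}}\sqrt{P^j_{t-k}}+\sum_{l\le t-k}\mathbf 1_{\{\tau<l\}}\sqrt{2P^j_l}.$$

The events $\{\tau=l\}$ and $\{\tau<l\}$ have probabilities $s(1-s)^{t-l}$ and $(1-s)^{t-l+1}$. They are independent of $P^j_l$, which is determined before the deliveries at time $l$. Use disjointness for the first sum, and the Minkowski and Young inequalities for the last. We obtain

$$\sum_{t<T}\mathbb E\,d_H(z^{rj}_t,\tilde z^{rj}_t)^2\le C\frac{(1-s)^k}{s^2}\sum_{t<T}\mathbb EP^j_t.$$

By joint convexity, $d_H(y_t,\tilde y_t)^2\le(1-s)^kP_{t-k}/s^2$. Let $\tilde\xi^r_t=u^r(\tilde z^r_t)-u^r(\tilde y_t)$. Lemma 2 gives

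$$\sum_{t<T}\mathbb E|\xi_t-\tilde\xi_t|_{q_t}^2\le C\frac{D(1-s)^k}{s^2}\sum_{t<T}\mathbb EP_t.$$

For an arbitrary channel, take $k=0$. Then $\tilde\xi_t=0$, and the proof is complete.

For independent links, take $k=\lceil(\ln D)/s\rceil$, so that $D(1-s)^k\le1$. For small $c$, Lemma 1 shows that no probability changes by more than 1% within the window. Condition on the past up to time $t-k$, and apply Lemma 8 below with $\pi=q_{t-k}$. The norms at $\pi$ and $q_t$ are comparable, and $\|w-\pi\|_\pi^2\le5d_H(w,\pi)^2$ for profiles $w$ in the window. Hence

$$\mathbb E|\tilde\xi_t|_{q_t}^2\le C\sum_{l=1}^k\omega_l\,\mathbb E\,d_H(q_{t-k+l},q_{t-k})^2,\qquad\sum_l\omega_l\le2.$$

By $(*)$ and Minkowski's inequality, the sum over $t<T$ is at most $C(k+1/s)^2\sum_{t<T}\mathbb EP_t$. □

#### A.1.7 Proof of Lemma 7

Fix a robot $r$, and abbreviate $z=z^r_t$, $q=q^r_t$, $q'=q^r_{t+1}$ and $v=v^r_t$. Set

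$$k=\mathrm{KL}(z\|q),\qquad k'=\mathrm{KL}(z\|q'),\qquad\phi(w)=u^r(z_t)\cdot w+\beta\mathrm H(w).$$

Write $\ln(q'/q)=\eta v-\zeta$, where $0\le\zeta\le\eta^2v^2$. Expanding the divergences gives the identity

$$\eta\big(\phi(q')-\phi(z)\big)=k'-(1-\alpha)k+(1-\alpha)\mathrm{KL}(q'\|q)-\zeta\cdot(z-q').$$

We have $\mathrm{KL}(q'\|q)\ge d_H(q',q)^2\ge\eta^2|v|_q^2/5$. Writing $z-q'=2\sqrt{q'}(\sqrt z-\sqrt{q'})+(\sqrt z-\sqrt{q'})^2$ and using $|v|\le2$ gives

$$\zeta\cdot(z-q')\le C\eta^2\big(|v|_q\sqrt{k'}+k'\big)\le\eta^2|v|_q^2/20+C\eta^2k'.$$

Let $k_t$ and $k'_t$ be the sums of $k$ and $k'$ over robots. Senders are independent, so the conditional expectation of $\mathbb E_{z_{t+1}}[g]$ is the expectation of $g$ under $z_t+s(q_{t+1}-z_t)$. By subadditivity of total variation and Pinsker's inequality, this differs from its linearisation at $z_t$ by at most

$$\frac{s^2}2\sum_r\sum_{j\sim r}\|q^r_{t+1}-z^r_t\|_1\|q^j_{t+1}-z^j_t\|_1\le s^2Dk'_t.$$

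Combining these estimates gives

$$\mathbb E\big[\Phi(z_{t+1})-\Phi(z_t)\big]\ge\frac s\eta\,\mathbb E\Big[(1-C\eta^2-\eta sD)k'_t-(1-\alpha)k_t+\frac{\eta^2}{10}|v_t|_{q_t}^2\Big].$$

A delivery resets the divergence to zero, so $\mathbb Ek_{t+1}=(1-s)\mathbb Ek'_t$. Also $k_0=0$. For small $c$ we have $C\eta^2\le\alpha/2$ and $\eta D\le1/4$. After summing over $t$, each $\mathbb Ek'_t$ therefore has coefficient at least $s/2$ inside the bracket. The left side sums to at most $R$, and $\mathbb Ek_{t+1}\le\mathbb Ek'_t$. □

### A.2 Technical results

**Freedman's inequality** (Freedman 1975). If a martingale starts at zero, has increments bounded by $b$, and has predictable variation at most $W$, then its final value satisfies

$$\mathbb P(|M|\ge x)\le2\exp\Big(-\frac{x^2}{2(W+bx)}\Big).\tag{10}$$

The last lemma is where independence of the links removes the factor $D$. The transmitted distributions may depend arbitrarily on earlier losses.

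**Lemma 8.** *Let $\pi$ be a positive profile and let the links be independent. For $l=1,\dots,k$, let $w_l$ be a profile determined by $B_1,\dots,B_{l-1}$, with $|w_l/\pi-1|\le0.01$ entrywise. Run the recursions for $z$ and $y$ from $\pi$, with $w_l$ in place of $q_l$. Put*

$$\omega_l=s(1-s/2)^{k-l},\qquad\mathcal Q=\sum_{l=1}^k\omega_l\|w_l-\pi\|_\pi^2.$$

*Then, under Assumption 1,*

$$\mathbb E\sum_r|u^r(z^r_k)-u^r(y_k)|_{\pi^r}^2\le504\,\mathbb E\mathcal Q.$$

**Proof.** We first prove exponential bounds at deterministic base points. We then average over a base point chosen after the losses, and pay for this choice with a divergence. All norms are taken at $\pi$.

*Step 1: orthogonal expansion.* Choose an orthonormal basis of zero-sum vectors for each robot. A multi-affine function $\varphi$ of $h=(h^j)_j$, with values in a Hilbert space, has an expansion $\sum_U\varphi_U$, where $\varphi_U$ is multilinear in $(h^j)_{j\in U}$. Let $|\varphi_U|^2$ be the sum of the squared norms of its coefficients.

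For a joint plan $\boldsymbol a$, let $\mathbf e_{\boldsymbol a}$ be the profile of point masses. If $X\sim\pi$, the blocks of $\mathbf e_X-\pi$ are independent and centred, with identity covariance. Hence

$$\mathcal N_b(\varphi):=\mathbb E\big|\varphi\big(\sqrt b(\mathbf e_X-\pi)\big)\big|^2=\sum_Ub^{|U|}|\varphi_U|^2.$$

If the vectors $\epsilon^j$ are independent and centred, with $\mathbb E\|\epsilon^j\|^2\le\gamma_j$, the same orthogonality gives

$$\mathbb E\,\mathcal N_b\big(\varphi(\cdot+\epsilon)-\varphi\big)\le\sum_U\Big(\prod_{j\in U}(b+\gamma_j)-b^{|U|}\Big)|\varphi_U|^2.\tag{11}$$

Fix $\boldsymbol a$, and let $W=(\pi+\mathbf e_{\boldsymbol a})/2$. Let $\psi^r(h)=u^r(W+h)$, taken modulo constants with norm $|\cdot|_{\pi^r}$. Let $G(h)=\mathbb E_{W+h}[g]$. Since $\psi^r$ is the gradient of $G$ in block $r$, we have $|\psi^r_U|^2=|G_{U\cup\{r\}}|^2$ for $r\notin U$. Define a symmetric matrix with zero diagonal by

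$$A_{rj}=\sum_{U\ni r,j}8^{2-|U|}|G_U|^2\qquad(r\ne j).$$

The point $W+(\mathbf e_X-\pi)/2$ is a profile, so $\mathcal N_{1/4}(\psi^r)\le1/4$. Using $m-1\le2^{m-2}$ for $m\ge2$, we get $\sum_jA_{rj}\le4\mathcal N_{1/4}(\psi^r)\le1$. By symmetry, the column sums are also at most one.

*Step 2: an exponential bound at $W$.* By (3), $E^{rj}_l=(1-s)^{k-l}(z^{rj}_l-y^j_l)$ is a martingale. Its increments are conditionally independent across links, with second moments at most

$$\gamma_{rj,l}:=\omega_l\|w^j_l-z^{rj}_{l-1}\|^2\le0.0004\,\omega_l.$$

Let $\varphi^r_l=\psi^r(\cdot+E^r_l)-\psi^r$. This is also a martingale, since $\psi^r$ is multi-affine. Put $b_k=0$ and $b_{l-1}=b_l+0.004\,\omega_l$, so that $b_0\le0.008$.

We have $W\ge\pi/2$ and $|E^{rj}_l|\le0.02\pi^j$ entrywise. So for $b\le b_0$, the definition of $\mathcal N_b(\varphi^r_l)$ evaluates $u^r$ only at profiles. In particular, $\mathcal N_b(\varphi^r_l)\le1$.

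Let $\mathbb E_{l-1}$ denote expectation given $B_1,\dots,B_{l-1}$, and let $\Xi=\mathbb E_{l-1}\mathcal N_{b_l}(\varphi^r_l-\varphi^r_{l-1})$. Apply (11) to $\varphi^r_{l-1}+\psi^r$, and use $b_l+\gamma_{rj,l}\le1/8$. This gives

$$\Xi\le2\big(\mathcal N_{b_l+0.0004\omega_l}(\varphi^r_{l-1})-\mathcal N_{b_l}(\varphi^r_{l-1})\big)+2\sum_jA_{rj}\gamma_{rj,l}.$$

The variable $Y=\mathcal N_{b_l}(\varphi^r_l)-\mathcal N_{b_l}(\varphi^r_{l-1})$ satisfies $|Y|\le1$, $\mathbb E_{l-1}Y=\Xi$ and $\mathbb E_{l-1}Y^2\le4\Xi$. Thus $\mathbb E_{l-1}e^Y\le e^{5\Xi}$. Since $\mathcal N_b$ is convex in $b$, it follows that

$$\mathbb E_{l-1}\exp\mathcal N_{b_l}(\varphi^r_l)\le\exp\Big(\mathcal N_{b_{l-1}}(\varphi^r_{l-1})+10\sum_jA_{rj}\gamma_{rj,l}\Big).$$

Set $Q^j_l=\|w^j_l-\pi^j\|^2$ and $Z^{rj}_l=\|z^{rj}_l-\pi^j\|^2$, so that $\gamma_{rj,l}\le2\omega_l(Q^j_l+Z^{rj}_{l-1})$. Define

$$\mathcal F(\boldsymbol a)=\sum_r|\varphi^r_k(0)|^2,\qquad\mathcal Z(\boldsymbol a)=\sum_{l,r,j}\omega_lA_{rj}Z^{rj}_{l-1}.$$

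The receivers are conditionally independent, so we may multiply over $r$ and iterate over $l$. Using $\varphi^r_0=0$ and the column sums of $A$, we obtain

$$\mathbb E\exp\big(\mathcal F(\boldsymbol a)-20\mathcal Q-20\mathcal Z(\boldsymbol a)\big)\le1.\tag{12}$$

*Step 3: an exponential bound for $\mathcal Z$.* Fix a link, drop its indices, and let $\lambda_l=A_{rj}(1-s/2)^{k-l}\le1$. The variable $Z_l$ equals $Q_l$ with probability $s$ and $Z_{l-1}$ otherwise. Both values are at most $10^{-4}$. From $e^x-1\le x+x^2$ for $|x|\le1$, we get

$$\begin{aligned}\ln\mathbb E_{l-1}e^{\lambda_lZ_l}&\le\lambda_lZ_{l-1}+s\lambda_l\big(2Q_l-\tfrac34Z_{l-1}\big)\\&=\lambda_{l-1}Z_{l-1}+A_{rj}\omega_l\big(2Q_l-\tfrac14Z_{l-1}\big).\end{aligned}$$

Multiplying over links and iterating gives

$$\mathbb E\exp\big(\mathcal Z(\boldsymbol a)/4-2\mathcal Q\big)\le1.\tag{13}$$

*Step 4: change of measure.* Let $\nu=2y_k-\pi$, which is a random profile. By Jensen's inequality, $\mathrm{KL}(\nu\|\pi)\le4\|y_k-\pi\|^2\le4\mathcal Q$. For any function $\Psi$, the Gibbs variational inequality states that

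$$\sum_{\boldsymbol a}\nu(\boldsymbol a)\Psi(\boldsymbol a)\le\mathrm{KL}(\nu\|\pi)+\ln\sum_{\boldsymbol a}\pi(\boldsymbol a)e^{\Psi(\boldsymbol a)}.$$

If $\Psi$ is the exponent in (12) or (13), the last term has nonpositive expectation. Applying this to (13) and then to (12) gives

$$\mathbb E\sum_{\boldsymbol a}\nu(\boldsymbol a)\mathcal Z(\boldsymbol a)\le24\,\mathbb E\mathcal Q,\qquad\mathbb E\sum_{\boldsymbol a}\nu(\boldsymbol a)\mathcal F(\boldsymbol a)\le504\,\mathbb E\mathcal Q.$$

When $\boldsymbol a\sim\nu$, the blocks of $W$ are independent with mean $y_k$. The $\nu$-average of $\varphi^r_k(0)=u^r(W+E^r_k)-u^r(W)$ is therefore exactly $u^r(z^r_k)-u^r(y_k)$. Jensen's inequality completes the proof. □
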